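# Logarithmic Complexity of Locally Growing Random Trees of Gaussian Processes: A Counting Proof

Claude

*Autonomous unpublished manuscript*

## A. Related Work

The locally growing random tree of Gaussian processes (LoG-GP) of Lederer et al. (2021) stores a data stream in small GP models at the leaves of a tree. Its real-time guarantee is that, after $N$ samples, an update costs $\mathcal O_p(\log N)$ operations and a prediction costs $\mathcal O_p(\log^2 N)$ (their Theorems 3.1 and 3.2). We take this as the main theorem and prove it by counting the nodes on one level of the tree. No result on random trees is used. Earlier arguments either analyze all stored items jointly or follow a single insertion, and we discuss these in turn.

### A.1. Height of Random Split Trees

The original proof compares the LoG-GP with a random split tree and invokes the height theorem of Devroye (1998). Short proofs of logarithmic height are also available for split trees; see Janson (2019, Theorem 5.1) and Zhang (2026, Proposition 4.2). Zhang's proof uses the binomial law of the number of items routed through a node, a union bound over tuples of items, and a moment formula for the node probabilities.

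These arguments require the items to be routed independently, given the splitting probabilities. A LoG-GP, however, computes each splitting rule from the very samples that the rule then routes. Appendix B.3 shows that this dependence can make the tree taller, by a constant factor, than the split tree with the same proportions. A proof through split trees therefore needs an additional comparison argument.

### A.2. Insertion Depth in Tries and Online Trees

The closest precedent for our proof is the classical union bound for tries: a new string is inserted deep in the tree only if it shares a long prefix with an old one. Devroye (1992) and Szpankowski (2001) give much finer analyses of this depth. For adaptively grown trees, Beygelzimer et al. (2009) obtain logarithmic depth by forcing subtree sizes to stay balanced, which a LoG-GP does not do.

Our observation is that the trie bound needs no probabilistic information about the old samples. If pending divisions are carried out in advance, the whole past can be held fixed. At most $N/\bar N$ nodes on a level are then crowded enough to pass a sample on, where $\bar N$ is the leaf capacity, and a fresh sample is exponentially unlikely to reach any given one. This removes the binomial law, the tuples, the moment formula and the comparison of trees. It also covers data-dependent rules and gives an explicit tail bound for every $N$.

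### A.3. Uniform Error Bounds

Lederer et al. (2021) also state a uniform error bound (Theorem 3.3). It rests on the discretization argument of Srinivas et al. (2012) and Lederer et al. (2019). For completeness, Appendix B.2 gives a direct version of that argument, for which we claim no new idea. The printed statement needs two corrections, which are explained there. The RKHS variant and the control application (Theorem 3.4) are not treated.

## B. Proofs and Further Results

We work from the supplement of Lederer et al. (2021), which uses their Assumptions 3.1–3.4 without restating them. They are formalized below according to that use. As in the supplement, $Y_N\in\mathcal O_p(a_N)$ means that $P(Y_N>ca_N)\to0$ for some constant $c$.

### B.1. Computational Complexity

Fix the input dimension $d$, the number of children $K\ge2$ and the leaf capacity $\bar N\ge1$. A leaf is *full* if it holds $\bar N$ samples. Every internal node $n$ carries a function $\mathbf p^n(\cdot)$ that maps inputs to probability vectors on its children. The tree begins as one empty leaf. An arriving sample $(\mathbf x,y)$ starts at the root and repeats the following steps.

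1. At a leaf that is not full, store the sample, update the local GP, and stop.
2. At a full leaf $n$, *divide* the leaf: choose $\mathbf p^n$, create $K$ children, and pass each stored sample $(\mathbf x',y')$ to a child drawn from $\mathbf p^n(\mathbf x')$.
3. Move from the current node $n$ to a child drawn from $\mathbf p^n(\mathbf x)$.

One update may thus cause several divisions. A division may depend on all earlier updates, on the divisions of the node's ancestors, and on random numbers attached to the node. It does not use the arriving sample. Each new input has distribution $q$ and is independent of the past and of the algorithm's random numbers. As in the source, operations at a single node have constant cost, since they involve at most $\bar N$ stored samples.

Let $\omega_n(\mathbf x)$ be the product of the assignment probabilities along the path to $n$. A fresh sample reaches $n$ with probability

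$$
\pi_n=\int\omega_n(\mathbf x)\,q(\mathrm d\mathbf x).
$$

The first assumption says that every child receives a fixed share of this probability.

**Assumption 1.** *There is $c_1>0$ such that dividing a node $n$ always gives $\pi_{n'}\ge c_1\pi_n$ for each child $n'$.*

The children's probabilities sum to $\pi_n$. Each is therefore at most $\rho\pi_n$, where $\rho=1-(K-1)c_1\in(0,1)$. Hence

$$
\pi_n\le\rho^h\qquad\text{for every node $n$ of depth $h$.}\tag{1}
$$

This inequality is all that the main theorem needs from the assumption.

**Theorem 1** (Theorem 3.1 of Lederer et al., 2021). *Let $D_{N+1}$ be the depth at which sample $N+1$ is inserted. Under Assumption 1, for all integers $N,h\ge0$,*

$$
P(D_{N+1}>h)\le\frac{N}{\bar N}\,\rho^h.\tag{2}
$$

*In particular, an update costs $\mathcal O_p(\log N)$ operations.*

*Proof.* Divisions do not use the arriving sample. Its route is therefore unchanged if, for the analysis only, we first divide all full leaves of depth $0$, then those of depth $1$, and so on up to depth $h-1$. Condition on the resulting tree, which is independent of the new input and of the random numbers that route it.

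The new sample can descend below depth $h$ only through a node of depth $h$ whose subtree holds at least $\bar N$ old samples. These subtrees are disjoint, so there are at most $N/\bar N$ such nodes. By (1), each is reached with probability at most $\rho^h$. This proves (2).

The update costs $\mathcal O(1+D_{N+1})$. For $h=\lceil2\log N/\log(1/\rho)\rceil$, the right side of (2) is at most $1/N$. $\square$

*Remark 1.* If the balance condition is read pointwise, as $p_i^n(\mathbf x)\ge c_1$ for all $\mathbf x$, then $\omega_n(\mathbf x)\le\rho^h$ at depth $h$. Conditioning on the new input as well proves (2) for arbitrary input sequences.

*Remark 2.* Suppose an implementation allows only one division per update. Counting the internal nodes of the existing tree then gives $P(D_{N+1}>h+1)\le N\rho^h/\bar N$, even if that division uses the arriving sample.

A prediction at $\mathbf x$ visits the *active* nodes, which are those with $\omega_n(\mathbf x)>0$. It spends constant time at each, including the evaluation and aggregation of the local means and variances. Call a node an *overlap* at $\mathbf x$ if at least two entries of $\mathbf p^n(\mathbf x)$ are positive. The second assumption limits the number of overlaps on a branch.

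**Assumption 2.** *There are $c_2,c_3>0$ such that, for every $\mathbf x$, the path to any active leaf of depth $h$ contains at most $\log_K(c_2h+c_3)$ overlaps.*

The source leaves the base of the logarithm implicit and uses $K^{\log(c_2h+c_3)}\in\mathcal O(h)$. Base $K$ is the weakest reading for which this holds. For binary trees it includes the reading with the natural logarithm.

**Theorem 2** (Theorem 3.2 of Lederer et al., 2021). *Under Assumption 1, the height $H_N$ after $N$ samples satisfies, for every integer $h\ge0$,*

$$
P(H_N>h)\le\frac{N^2}{2\bar N}\,\rho^h.\tag{3}
$$

*If Assumption 2 also holds, mean and variance predictions cost $\mathcal O_p(\log^2N)$ operations, simultaneously for all test points.*

*Proof.* After every division, the arriving sample moves to one of the new children. Thus $H_N=\max_{t\le N}D_t$, and summing (2) gives (3). Taking $h=\lceil4\log N/\log(1/\rho)\rceil$ shows that $H_N\le h$ with probability at least $1-N^{-2}$.

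If a tree has at most $K$ children per node and branches at most $j$ times along each path, it has at most $K^j$ leaves. This follows by induction on $j$, cutting at the first branching node. Applied to the tree of active nodes, it gives at most $c_2H_N+c_3$ active leaves. For every $\mathbf x$, there are consequently at most $(H_N+1)(c_2H_N+c_3)$ active nodes. $\square$

Since $\sum_N N^{-2}<\infty$, the Borel–Cantelli lemma shows that both complexity bounds also hold almost surely for all sufficiently large $N$.

### B.2. Uniform Error Bound

Let $\mathbb X\subset\mathbb R^d$ be compact, with diameter $r>0$ in the maximum norm. Let $M_\tau$ be the smallest size of a $\tau$-net, that is, a subset of $\mathbb X$ containing a point within Euclidean distance $\tau$ of each point of $\mathbb X$. The local models $m\in\mathbb M$ have posterior means $\mu_m$ and standard deviations $\sigma_m$.

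**Assumption 3.** *The function $f$ is drawn from the GP prior used by the models and is observed with independent $\mathcal N(0,\sigma_n^2)$ noise. The inputs and their allocation to the models are independent of $f$ and the noise. The prediction is $\tilde\mu=\sum_mw_m\mu_m$, where $w_m(\mathbf x)\ge0$ and $\sum_mw_m(\mathbf x)=1$.*

The independence condition ensures that the local errors have the Gaussian law on which the original proof also relies.

**Theorem 3** (corrected form of Theorem 3.3 of Lederer et al., 2021). *Let Assumption 3 hold, and let $L_f,L_{\mu_m},L_{\sigma_m}$ be possibly random Lipschitz constants of $f,\mu_m,\sigma_m$ on $\mathbb X$. Fix $\delta\in(0,1)$ and $\tau>0$, write $s=r\sqrt d/(2\tau)$, and choose either*

$$
\text{(a)}\ \ \beta=2\log\frac{|\mathbb M|M_\tau}{\delta},
\qquad\text{or}\qquad
\text{(b)}\ \ \beta=2\log\frac{|\mathbb M|s^d}{\delta}\ \text{ with }\tau\le\frac r{32}.
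$$

*With probability at least $1-\delta$, every $\mathbf x\in\mathbb X$ satisfies*

$$
|f(\mathbf x)-\tilde\mu(\mathbf x)|
\le\sum_{m\in\mathbb M}w_m(\mathbf x)\Big(\sqrt\beta\,\sigma_m(\mathbf x)+L_{\mu_m}\tau+\sqrt\beta\,L_{\sigma_m}\tau\Big)+L_f\tau.\tag{4}
$$

*Proof.* Condition on the inputs and their allocation. Put $g_m=|f-\mu_m|-\sqrt\beta\,\sigma_m$ and $Q=P(|Z|>\sqrt\beta)$, where $Z$ is standard normal. At a fixed point $\mathbf z$, the error $f(\mathbf z)-\mu_m(\mathbf z)$ has law $\mathcal N(0,\sigma_m^2(\mathbf z))$, so $P(g_m(\mathbf z)>0)\le Q$.

Except with probability at most $|\mathbb M|M_\tau Q$, all $g_m$ are therefore nonpositive on a smallest net. On that event,

$$
g_m\le(L_f+L_{\mu_m}+\sqrt\beta L_{\sigma_m})\tau\quad\text{throughout }\mathbb X,
$$

and averaging with the weights $w_m$ gives (4). It remains to check that $|\mathbb M|M_\tau Q\le\delta$. In case (a), this follows from $Q\le e^{-\beta/2}$.

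In case (b), take a maximal subset of $\mathbb X$ with pairwise distances greater than $\tau$. It is a net, and the balls of radius $\tau/2$ around its points are disjoint and lie in a cube of edge $r+\tau\le33r/32$. By Stirling's inequality, the unit ball has volume at least $e^{-1/6}(\pi d)^{-1/2}(2\pi e/d)^{d/2}$. Comparing volumes gives

$$
M_\tau\le e^{1/6}\sqrt{\pi d}\left(\frac{33}{8\sqrt{2\pi e}}\right)^ds^d\le\sqrt{2\pi d}\,s^d.
$$

Since $s\ge16$, we have $\beta\ge4d$. The Gaussian tail bound then yields $Q\le e^{-\beta/2}/\sqrt{\pi\beta/2}\le e^{-\beta/2}/\sqrt{2\pi d}$. Multiplying the two estimates completes the proof. $\square$

Case (b) differs from the printed statement in two ways. To see why, take one model, the constant kernel $k\equiv1$ and $\sigma_n>0$. All Lipschitz constants can be taken to be zero, and (4) then fails with probability exactly $Q$.

- Equation (29) of the supplement lacks a factor $2$ before its second logarithm. With that value, $Q=\delta^{1/2+o(1)}>\delta$ as $\delta\to0$. The factor is present in its equation (34) and in Lederer et al. (2022).
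- With the factor restored, choosing $\tau$ so that $s^d=\delta$ gives $\beta=0$ and $Q=1$. The explicit formula therefore needs some upper limit on $\tau$.

We do not claim that $r/32$ is the largest possible limit. Case (a) is available for every $\tau$.

### B.3. Comparison to Guarantees for Split Trees

Suppose first that all samples are routed by independent fair coins. The height can exceed $h$ only if some $\bar N+1$ samples share their first $h$ moves. This has probability at most $\binom{N}{\bar N+1}2^{-h\bar N}$, so the height is at most $(1+1/\bar N+\varepsilon)\log_2N$ with probability tending to one, for every $\varepsilon>0$.

The following example shows that this bound fails for data-dependent divisions when $\bar N\ge2$. It also shows that the leading constant given by (3) is attained.

**Proposition 4.** *For $K=2$ and every $\bar N$, there is a division rule satisfying Assumption 1 with $c_1=1/2$ for which $H_N/\log_2N\to2$ in probability.*

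*Proof.* Let $q$ be uniform on $[0,1]$, and associate the nodes with dyadic intervals. At a division, send an input to the left child if it lies in the left half of the node's interval or equals one of the stored inputs. Otherwise send it to the right child. The stored inputs form a null set, so $\pi_n=2^{-h}$ at depth $h$. The upper bound follows from (3) with $\rho=1/2$.

For the lower bound, fix $h\ge1$. Suppose that after $t$ samples the height is at most $h$ and there are $G$ full leaves. Dividing a full leaf produces a full left child, so every internal node has a full leaf below it. There are thus at most $Gh$ internal nodes and at most $Gh+1$ leaves. This gives $G\ge(t/\bar N-1)/h$.

Extend the path to each full leaf by left moves until it has length $h$. The next sample follows each of these $G$ distinct paths with probability $2^{-h}$. If it does, it meets a full leaf at depth $h$ and descends further. Successive conditioning and $1-u\le e^{-u}$ give

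$$
P(H_N\le h)\le\exp\left(-\frac1{h2^h}\sum_{t=0}^{N-1}\Big(\frac t{\bar N}-1\Big)\right).
$$

For $0<\varepsilon<1$ and $h=\lfloor(2-\varepsilon)\log_2N\rfloor$, the right side tends to zero. $\square$
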